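\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vbeta}{\bm{\beta}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\err}{err}

\title{Affine Task-Vector Coefficients Track Subset Posteriors\\ Up to a Sharp Worst-Case Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to read a model's belief about its task is to fit the hidden state as a sum-to-one combination of $K$ task vectors. Yan, Yang and Zhong found that these coefficients follow the Bayesian posterior in transformers trained on the same $K$ tasks, and saw similar behavior in pretrained models. A pretrained model, however, does not know which of its many tasks will be probed. We determine how accurate the measurement can then be. Let the $K$ tasks be drawn uniformly from a population of $n$ identifiable tasks, and compare the unclipped coefficients with the posterior over the drawn tasks. As $n\to\infty$, the best $R^2$ that can be guaranteed for every population is exactly
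\[
c_K=\min_{0<p\le1}\frac{Kp}{(1+(K-1)p)\,(1-(1-p)^K)} .
\]
This is $8/9$ for pairs and $0.8503\ldots$ for triples, and it decreases to $0.7701\ldots$. A representation with one sigmoid score per task attains it. On suitable populations of biased dice, no representation of any width does asymptotically better, and a separate affine probe for each subset does not help at width $o(n^2)$. On the same dice, the coefficients of a representation that is exactly Bayesian over all $n$ tasks have $R^2\le O(1/n)$ at each fixed position.
\end{abstract}

\section{Introduction}\label{sec:intro}

As a language model reads examples of a task, its middle-layer state moves toward a direction associated with that task \cite{hendel,todd}. Yan, Yang and Zhong \cite{yyz} give this motion a statistical meaning. They fit the state as a combination of $K$ such \emph{task vectors}. In small transformers trained on those $K$ tasks, the fitted coefficients follow the Bayesian posterior, a property they call posterior alignment (\texttt{P3}). They then apply a sum-to-one fit to pretrained models, using a handful of word-function tasks or personas, and the coefficients again behave like a belief. No oracle posterior is available there, so they present this finding as qualitative. It leaves two questions: \emph{If an oracle were available, how closely could the coefficients match it? What would a close match say about the model?}

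\paragraph{Challenge: one geometry must serve every choice of tasks.}
In the synthetic tests of alignment, the probed tasks are the ones the model was trained to tell apart. For a pretrained model they are chosen afterwards, and another analyst would choose others. These choices compete for the same geometry. The coefficients for a pair $\{j,k\}$ satisfy
\[
D_{jk}\,(\beta_j-\beta_k)=\|\vh-\vtheta_k\|^2-\|\vh-\vtheta_j\|^2,
\qquad D_{jk}:=\|\vtheta_j-\vtheta_k\|^2,
\]
and the right side sums to zero around a triangle. Suppose a context decisively favors task 1 over task 2, and task 2 over task 3. Alignment on all three pairs forces $D_{12}+D_{23}=D_{13}$. A context that swaps the first two tasks forces $D_{12}+D_{13}=D_{23}$. Together these give $D_{12}=0$. Some error is therefore unavoidable, whatever the width of the model.

\paragraph{Measuring the conflict with random probe sets.}
We draw the $K$ probed tasks uniformly from a population of $n$ and measure the fraction $R^2$ of the variance of their posterior that the coefficients explain. The hidden state may be any function of the context. We obtain the following results.

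\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{A sharp inequality compares posteriors with per-task scores.} For independent, identically distributed likelihoods, centered per-task scores explain at least a fraction $c_K$ of the posterior variance, and $c_K$ is optimal for every $K$ (Sec.~\ref{sec:math}).
\item \textbf{One-versus-rest scores attain $c_K$ on every population.} For identifiable tasks, an explicit representation of width $n$ has $R^2\ge(1-K^2/n)c_K$ at every position, once $n\ge K^2$ (Sec.~\ref{sec:attain}).
\item \textbf{No geometry improves this guarantee.} On suitable dice, and at a prescribed position, the coefficients of every representation have $R^2\le c_K+\varepsilon$ for large $n$. So do affine probes fitted separately to each subset, at width $o(n^2)$ (Sec.~\ref{sec:ceiling}).
\item \textbf{The gap is not confined to the worst case.} For Dirichlet dice with a large vocabulary, we find the exact limiting optimum and show that it is below one. Projecting the coefficients onto the simplex also leaves a gap on some dice (Sec.~\ref{sec:beyond}).
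\item \textbf{An exactly Bayesian model can fail the test.} On the dice of item 3, a representation with exact \texttt{P3} over all $n$ tasks has $R^2\le O(1/n)$ at each fixed position (Sec.~\ref{sec:beyond}).
\end{enumerate}

\section{Related work}\label{sec:related}

\textbf{Task vectors and belief geometry.}
The closest work is \cite{yyz}, from which we take the measurement and the dice model. Its expressivity theorem assumes alignment on one fixed set of training tasks and constructs a Bayesian predictor from it. We ask when that alignment is available for many overlapping sets. Shai et al.\ \cite{shai} regress activations on the belief states of a single known process. Bigelow et al.\ \cite{bigelow} model belief in a concept as a sigmoid of its log-odds against its complement, and our optimal representation is built from scores of that kind. Sarfati et al.\ \cite{sarfati} observe that belief probes transfer only between nearby tasks.

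\textbf{Limits of linear readouts.}
Probe success need not reveal a model's mechanism \cite{hewitt,kutluozen}. Garg, Kleinberg and Peng \cite{garg} bound the width needed to read sparse features linearly. That obstruction disappears at sufficient width, whereas our bound on task-vector coefficients holds at every width. Its proof uses two standard tools: the projection of a $U$-statistic \cite{hoeffding48}, and the fact that a low-dimensional space captures little of a random vector whose covariance has small operator norm (see, e.g., \cite{kamath}).

\textbf{Choice probabilities and extremal channels.}
Posteriors on subsets obey Luce's choice rule \cite{luce}. The triangle obstruction above is a weighted form of the cyclic inconsistency studied in Hodge ranking \cite{hodge}. One-versus-rest scoring is a classical substitute for a joint classifier \cite{rifkin}. Erasure channels are known to be extremal in several problems of binary information combining \cite{sutskover,jiang}, and our extremal example for $K=2$ is of that type. We know of no earlier determination of the optimal alignment, or of the inequality in Theorem~\ref{thm:ineq} for general $K$.

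\section{Probing setup}\label{sec:setup}

\textbf{Data generation.}
A \emph{population} consists of $n$ laws $P_1,\dots,P_n$ on sequences over a finite vocabulary. It is \emph{identifiable} if the posterior over all $n$ tasks, under a uniform prior, converges in probability to the true task as the context grows. Fix $2\le K\le n$ and a position $t$. Draw a uniform $K$-element \emph{probe set} $S\subset[n]$, a uniform task $z\in S$, and a context $s=s_{\le t}$ from $P_z$. The target is the posterior
\[
\alpha^S_k(s)=\frac{P_k(s)}{\sum_{j\in S}P_j(s)},\qquad k\in S .
\]

\textbf{Representations and readouts.}
A \emph{representation} is any function $\vh_t(s)\in\R^d$. It may depend on the population and on $K$, but not on $S$. Its task vectors are the limiting class means $\vtheta_j=\lim_{t\to\infty}\E[\vh_t\mid z=j]$. We consider two readouts.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item The \emph{task-vector coefficients} $\vbeta^S$ minimize $\|\vh_t-\sum_{k\in S}\beta_k\vtheta_k\|$ subject to $\sum_k\beta_k=1$. Ties are resolved by the pseudoinverse. As in the pretrained-model experiments of \cite{yyz}, coefficients may be negative.
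\item An \emph{affine probe} sets $\vbeta^S=M_S\vh_t+\bm b_S$, with an arbitrary matrix and offset for each $S$.
\end{itemize}
Write $\vu=(1/K,\dots,1/K)$. Whenever the denominator is positive, the alignment score is
\begin{equation}\label{eq:R2}
R^2=1-\frac{\E\|\vbeta^S-\valpha^S\|^2}{\E\|\valpha^S-\vu\|^2}.
\end{equation}
Both expectations include the draw of $S$.

\begin{rmk}[Centering and estimation]
Centering the states and task vectors over the probed tasks, as in \cite{yyz}, replaces $\vbeta^S$ by $\vbeta^S-\E[\vbeta^S\mid S]+\vu$. Since $\E[\valpha^S\mid S]=\vu$, this cannot lower $R^2$. Our upper bounds allow such shifts. Except in Proposition~\ref{prop:bayes}, they also allow arbitrary fixed vectors $\vtheta_1,\dots,\vtheta_n$ in place of class means.
\end{rmk}

\textbf{Product dice.}
Let $\xi$ be a positive, nonconstant random variable with finite support and mean one. A token is a vector $y\in(\operatorname{supp}\xi)^n$. Let $Q_0$ be the law of $n$ independent copies of $\xi$. Task $j$ draws tokens independently from the distribution $y_jQ_0(y)$. These are $n$ distinct biased dice, so the population is identifiable. We call them the \emph{product dice generated by $\xi$}.

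\section{A mathematical framework for alignment on subsets}\label{sec:math}

The problem reduces to a comparison of two functionals of one random variable. Let $L\ge0$ have mean one. It stands for the likelihood of a context under a random task, relative to the population average. Let $L_1,\dots,L_K$ be independent copies, and put
\begin{equation}\label{eq:rhoJ}
f(x)=\frac{x}{x+K-1},\qquad \rho=\E f(L),\qquad J=\E\frac{L_1L_2}{L_1+\dots+L_K},
\end{equation}
with $0/0=0$. By concavity, $\rho\le1/K$. Define
\begin{equation}\label{eq:AB}
A(L)=\frac{K-1}{K}\cdot\frac{1-K\rho}{1-\rho},\qquad
B(L)=\frac{K-1}{K}\,(1-KJ).
\end{equation}
Lemma~\ref{lem:proj} shows that $B$ is the variance of the posterior over $K$ such tasks, and that $A$ is the part explained by the centered scores $f(L_k)/(1-\rho)$. Set
\begin{equation}\label{eq:cK}
r_K(p)=\frac{Kp}{(1+(K-1)p)\,(1-(1-p)^K)},\qquad c_K=\min_{0<p\le1}r_K(p).
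\end{equation}

\begin{thm}[Sharp comparison]\label{thm:ineq}
For every $K\ge2$ and every $L\ge0$ with $\E L=1$,
\[
A(L)\ge c_K\,B(L),
\]
and no larger constant is valid. The sequence $c_K$ is nonincreasing, with the values in Table~\ref{tab:const}.
\end{thm}

\begin{table}[h]
\centering
\caption{\textbf{The optimal guarantee for $K$ probed tasks.}}
\label{tab:const}
\begin{tabular}{lccc}
\toprule
 & $K=2$ & $K=3$ & $K\to\infty$\\
\midrule
$c_K$ & $8/9$ & $162/(172+7\sqrt7)$ & $\min_{\lambda>0}\lambda/[(1+\lambda)(1-e^{-\lambda})]$\\
rounded & $0.8889$ & $0.8503$ & $0.7702$\\
\bottomrule
\end{tabular}
\end{table}

The proof, in Sec.~\ref{app:ineq}, encodes the law of $L$ as a convex function in which $J$ is linear. Any kink in the positive part of that function can be used to worsen the comparison. This leaves a two-parameter family, which we optimize exactly.

\section{One-versus-rest scores attain the constant}\label{sec:attain}

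Let $\bar P=n^{-1}\sum_jP_j$, and give each task one coordinate:
\begin{equation}\label{eq:rep}
f_j=f\!\left(\frac{P_j(s)}{\bar P(s)}\right),\qquad
\vh_t(s)=\frac{(f_1,\dots,f_n)}{1-n^{-1}\sum_jf_j}.
\end{equation}
The score $f_j$ is a sigmoid of the log-likelihood ratio between task $j$ and the population. Equivalently, it is the posterior of task $j$ against a generic rival, at prior odds $1:(K-1)$.

\begin{thm}[Alignment on every population]\label{thm:attain}
Let the population be identifiable and let $n\ge K^2$. The representation \eqref{eq:rep} has orthogonal limiting class means and satisfies $\E\|\vh_t-\vtheta_z\|^2\to0$. At every position where \eqref{eq:R2} is defined, its task-vector coefficients have
\[
R^2\ge\Bigl(1-\frac{K^2}{n}\Bigr)c_K .
\]
\end{thm}

The convergence gives the stability and decoupling properties \texttt{P0} and \texttt{P1} of \cite{yyz}. No Markov assumption is needed. For triples and large $n$, an average score of $0.85$ is therefore available on any identifiable population, from a representation that gives the probed tasks no special role. The proof is in Sec.~\ref{app:attain}.

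\section{No task-vector geometry exceeds the constant}\label{sec:ceiling}

The construction above uses a regular simplex. One might hope to gain from unequal distances, hierarchical clusters or extra dimensions. In the worst case none of them helps.

\begin{thm}[Matching obstruction]\label{thm:ceiling}
For every $K\ge2$, $t\ge1$ and $\varepsilon>0$, there are a three-valued $\xi$ and a constant $C$ with the following properties. For every $n\ge K$, on the product dice generated by $\xi$ and at position $t$:
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item the task-vector coefficients of any representation, of any width, have $R^2\le c_K+\varepsilon+C/n$;
\item affine probes of any representation of width $d$ have $R^2\le c_K+\varepsilon+C(d+n)/n^2$.
\end{enumerate}
\end{thm}

\begin{tcolorbox}
\textbf{The optimal guarantee.} For task-vector coefficients at any fixed position $t\ge1$,
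\[
\lim_{n\to\infty}\ \inf_{\substack{\text{identifiable populations}\\ \text{of $n$ tasks}}}\ \sup_{\text{representations}}R^2=c_K .
\]
\end{tcolorbox}

\textbf{The extremal example for pairs.}
In the limiting example, the context confirms the true task with probability $1/2$. Independently, it eliminates each false task with probability $1/2$. Either event settles a pair, so the posterior margin $\alpha_z-\alpha_{\mathrm{rival}}$ equals $1$ with probability $3/4$ and is otherwise $0$. Per-task scores count the evidence twice when both events occur. If each event contributes $\kappa$ to the margin, the squared error is
\[
\tfrac14(2\kappa-1)^2+\tfrac12(\kappa-1)^2\ge\tfrac1{12},
\]
which is one ninth of $3/4$. Theorem~\ref{thm:ceiling} shows that, as $n$ grows, every other geometry loses at least as much.

Part (b) covers regression of the posterior on the coefficients, and also probes trained with the oracle posterior. For $K=2$ its range $d=o(n^2)$ is optimal, because $\binom n2$ coordinates can store every pairwise posterior. The proof is in Sec.~\ref{app:ceiling}.

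\section{Alignment on subsets differs from Bayesian retrieval}\label{sec:beyond}

\textbf{Random dice.}
The gap also appears under the task prior of the dice experiment in \cite{yyz}, when the vocabulary is large.

\begin{thm}[Exact optimum for Dirichlet dice]\label{thm:dirichlet}
Fix $K\ge2$ and $t\ge1$, and draw $n$ dice independently from $\mathrm{Dir}(\bm1_V)$. Let $L$ be a product of $t$ independent standard exponential variables. As $V\to\infty$ and then $n\to\infty$, the best $R^2$ of task-vector coefficients at position $t$ converges in probability to $A(L)/B(L)<1$.
\end{thm}

For $K=3$ and $t=1$, we have $J=1/4$ and $\rho=\int_0^\infty xe^{-x}/(x+2)\,dx\approx0.27734$, so the optimum is about $0.930$.

\textbf{Simplex projection.}
For their synthetic models, Yan et al.\ also project the coefficients onto the probability simplex. This cannot increase the error, so Theorem~\ref{thm:attain} still applies. It does not restore exact alignment.

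\begin{prop}[A gap survives projection]\label{prop:clip}
For each $K\ge2$ there are $\xi$, $n_0$ and $\eta_K>0$ such that the following holds for all $n\ge n_0$. On the product dice generated by $\xi$, at $t=1$, the simplex-projected task-vector coefficients of every representation have $R^2\le1-\eta_K$.
\end{prop}

\textbf{An exactly Bayesian model.}
A few tokens can separate $K$ candidates while the posterior over all $n$ tasks is still diffuse. A state that encodes the latter then barely responds to the evidence within the probe set.

\begin{prop}[Exact alignment does not pass to subsets]\label{prop:bayes}
Fix $\xi$, $K$ and $t\ge1$. On the product dice generated by $\xi$, let $\vh_t=\sum_{j=1}^n\alpha^{[n]}_j(s)\,\vtheta_j$, where $\valpha^{[n]}$ is the posterior over all tasks and every $K$ of the $\vtheta_j$ are affinely independent. Then the task-vector coefficients have $R^2\le C/n$, with $C$ depending only on $\xi$, $K$ and $t$.
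\end{prop}

Thus a low score on probed subsets does not rule out Bayesian retrieval. By Theorem~\ref{thm:attain}, a score near $c_K$ does not establish it.

\section{Limitations and Future Work}

Our bounds average over probe sets, so a particular hand-picked set can be aligned perfectly. They do not conflict with the synthetic findings of \cite{yyz}, where training singles out the probed tasks. The constant $c_K$ is a worst-case value, and we do not estimate the optimum for natural language. The representation \eqref{eq:rep} is an explicit function of the context, but we do not claim that training produces it. Finally, the sharp constant concerns affine readouts and squared error. The optimal constant after simplex projection remains open. A softmax readout escapes the obstruction altogether if the state stores the $n$ log-likelihoods, which makes it a natural alternative test for pretrained models.

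\appendix

\paragraph{Organization of the appendix.}
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item Sec.~\ref{app:ineq} proves the sharp inequality, Theorem~\ref{thm:ineq}.
\item Sec.~\ref{app:main} proves the results about representations.
\item Sec.~\ref{app:lemmas} states and proves three technical lemmas, which do not depend on the earlier sections of the appendix.
\end{itemize}

\section{Proof of Theorem~\ref{thm:ineq} in Sec.~\ref{sec:math}}\label{app:ineq}

We must show that
\begin{equation}\label{eq:goal}
a:=\frac{1-K\rho}{1-\rho}\ \ge\ c_K\,b,\qquad b:=1-KJ .
\end{equation}
Note that $a$ decreases with $\rho$ and $b$ decreases with $J$. By Lemma~\ref{lem:cont}, we may assume that $L$ has finite support.

\subsection{Encoding a distribution as a convex function}

Put $X=L/(K-1)$ and $v(\tau)=\E[1-e^{-\tau X}]$. This function increases from $0$ to $p_0=\P(X>0)$. Define $w$ on $[0,p_0)$ by $w(v(\tau))=v'(\tau)$, and set $w=0$ on $[p_0,1]$. Then
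\[
-w'(v(\tau))=\frac{\E[X^2e^{-\tau X}]}{\E[Xe^{-\tau X}]} .
\]
The right side is positive and at most $\sigma_{\max}:=\max X$. It is nonincreasing in $\tau$, since its derivative is minus a variance. Hence $w$ is convex, nonincreasing and Lipschitz, with $w(0)=1/(K-1)$ and $w(1)=0$.

For any nonincreasing Lipschitz $w$ on $[0,1]$ with $w(1)=0$, let $v_w$ solve $v'=w(v)$ with $v(0)=0$. Write $\omega(v)=(1-v)^{K-2}$ and define
\[
\rho(w)=\int_0^\infty e^{-\tau}v_w(\tau)\,d\tau,\qquad
J(w)=(K-1)\int_0^1w(v)\,\omega(v)\,dv .
\]
For the function built from $L$, these agree with \eqref{eq:rhoJ}. Indeed, $\int_0^\infty e^{-\tau}(1-e^{-\tau X})\,d\tau=f(L)$, and
\[
\E\frac{X_1X_2}{X_1+\dots+X_K}=\int_0^\infty v'(\tau)^2(1-v(\tau))^{K-2}\,d\tau=\int_0^1w\,\omega .
\]
Since $w$ is nonincreasing, $\frac{d}{d\tau}|v_w-v_{\tilde w}|\le\|w-\tilde w\|_\infty$ almost everywhere. Therefore
\begin{equation}\label{eq:stab}
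|v_w(\tau)-v_{\tilde w}(\tau)|\le\tau\,\|w-\tilde w\|_\infty ,
\end{equation}
and both functionals are continuous in the uniform norm.

Let $\mathcal W_M$ be the set of functions $\max(0,l_1,\dots,l_M)$ on $[0,1]$, where
\[
l_i(v)=\iota_i-\sigma_iv,\qquad 0\le\iota_i\le\frac1{K-1},\qquad \iota_i\le\sigma_i\le\sigma_{\max}.
\]
This set is compact. The piecewise linear interpolants of $w$ lie in $\bigcup_M\mathcal W_M$ and converge uniformly to $w$. It suffices to prove \eqref{eq:goal} for each nonzero $w^\circ\in\mathcal W_M$.

\subsection{Removing the kinks}

Let $w$ maximize $\rho$ over $\{w\in\mathcal W_M:J(w)\le J(w^\circ)\}$. If \eqref{eq:goal} holds for $w$, it holds for $w^\circ$. The function $w$ is nonzero, so it is positive on an interval $[0,p)$. We claim that it is affine there.

Suppose instead that it has $r\ge2$ pieces $l_1,\dots,l_r$, listed from left to right, with $\sigma_1>\dots>\sigma_r>0$. Discard any inactive lines. On $[0,p)$ put $\sigma(v)=-w'(v)$ and
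\[
y(v)=\exp\Bigl(-\int_0^v\frac1w\Bigr),\qquad Y(v)=\int_v^py,\qquad \psi=\frac{Y}{w^2}.
\]
On the last piece $\psi$ is proportional to $(p-v)^{1/\sigma_r-1}$, so it is integrable.

\paragraph{Step 1: First variation.}
Let $I$ be the interval on which $l_i$ is active. Replace $l_i$ by $l_i+\epsilon\zeta$, with $\zeta$ affine, and call the resulting maximum $w_\epsilon$. Step 3 checks that $w_\epsilon\in\mathcal W_M$ for the choices we make. As $\epsilon\downarrow0$, the quotient $(w_\epsilon-w)/\epsilon$ is bounded and tends to $\zeta\bm1_I$ almost everywhere. Differentiating the identity $\tau=\int_0^{v_{w_\epsilon}(\tau)}1/w_\epsilon$ gives
\[
\partial_\epsilon v_{w_\epsilon}(\tau)\big|_{0+}=w(v_w(\tau))\int_0^{v_w(\tau)}\frac{\zeta\bm1_I}{w^2}.
\]
By \eqref{eq:stab} we may differentiate $\rho$ under the integral. Substituting $v=v_w(\tau)$, so that $e^{-\tau}=y(v)$, and exchanging the integrals, we obtain
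\begin{equation}\label{eq:var}
\partial_\epsilon\rho\big|_{0+}=\int_I\zeta\,\psi,\qquad
\partial_\epsilon J\big|_{0+}=(K-1)\int_I\zeta\,\omega .
\end{equation}

\paragraph{Step 2: Comparing the two weights.}
We have $(yw)'=-(1+\sigma)y$, and $yw\to0$ at $p$. Since $\sigma$ is nonincreasing,
\[
y(v)w(v)=\int_v^p(1+\sigma)y\le(1+\sigma(v))\,Y(v),
\]
with equality on the last piece. Away from the kinks it follows that
\[
w\cdot\Bigl(\log\frac\omega\psi\Bigr)'
=-\frac{(K-2)w}{1-v}+\frac{yw}{Y}-2\sigma
\ \le\ 1-\sigma-\frac{(K-2)w}{1-v}=:H(v),
\]
again with equality on the last piece. Convexity and $w(1)=0$ make $w(v)/(1-v)$ nonincreasing. So $H$ is nondecreasing, and it jumps up strictly at each kink. Consequently $H<0$ throughout the first piece, or $H>0$ throughout the last.

\paragraph{Step 3: An improving move.}
In the first case, $\omega/\psi$ is strictly decreasing on the first piece $I$. The $\omega$-weighted mean of $v$ on $I$ is then strictly smaller than its $\psi$-weighted mean. Choose $v_*$ strictly between them and let $\zeta(v)=v-v_*$. This move lowers both $\iota_1$ and $\sigma_1$. Since $0<\iota_1<\sigma_1$, it stays in $\mathcal W_M$ for small $\epsilon$.

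In the second case, $\omega/\psi$ is strictly increasing on the last piece $I$, and the two means are in the opposite order. Choose $v_*$ strictly between them and let $\zeta(v)=v_*-v$. This move adds $\epsilon v_*$ to $\iota_r$ and $\epsilon$ to $\sigma_r$. It stays in $\mathcal W_M$ for small $\epsilon$, because $\iota_r<\iota_1$, $\sigma_r<\sigma_1$ and $v_*<1$.

In both cases \eqref{eq:var} shows that $\rho$ increases and $J$ decreases. This contradicts the choice of $w$ and proves the claim.

\subsection{The two-parameter problem}\label{app:two}

\paragraph{Step 1: The constants.}
If $N=1+\mathrm{Bin}(K-1,p)$, then $\E[1/N]=(1-(1-p)^K)/(Kp)$, so
\[
r_K(p)=\frac1{\E[N]\,\E[1/N]} .
\]
Thus $r_K<1$ on $(0,1)$ and $r_K\to1$ at both ends, so $c_K<1$ is attained in the interior. Put $r_1=c_1=1$.

Hoeffding's comparison theorem \cite{hoeffding56} says that, among sums of a fixed number of independent Bernoulli variables with a given total mean, the binomial maximizes the expectation of every convex function. Regard $\mathrm{Bin}(K-2,p)$ as a sum of $K-1$ Bernoulli variables, one of which is zero. The theorem gives $c_K\le c_{K-1}$. Repeating this comparison and taking the Poisson limit shows that $r_K(p)\ge\lambda/[(1+\lambda)(1-e^{-\lambda})]$ for $\lambda=(K-1)p$, with convergence as $K\to\infty$ at fixed $\lambda$. This proves the last entry of Table~\ref{tab:const}. The other entries follow by maximizing
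\[
1/r_2=\tfrac12(1+p)(2-p)\quad\text{and}\quad 1/r_3=(1+2p)\bigl(1-p+\tfrac13p^2\bigr),
\]
at $p=1/2$ and $p=(5-\sqrt7)/6$ respectively.

\paragraph{Step 2: Explicit formulas.}
It remains to treat $w(v)=\ell(p-v)_+$, with $m:=(K-1)p\ell\in(0,1]$. This encodes a variable $L$ that equals $m/p$ with probability $p$ and is otherwise zero. Write $q=1-p$ and $G(p)=Kp-1+q^K$. Integration gives $\rho=p\ell/(1+\ell)$ and $KJ=\ell G$, so
\begin{equation}\label{eq:ab}
1-a=\frac{(K-1)p\ell}{1+\ell q},\qquad 1-b=\ell\,G(p).
\end{equation}
In terms of $m$, these read
\begin{equation}\label{eq:abm}
a=1-m+\frac{m^2q}{mq+(K-1)p},\qquad b=1-m+x,\qquad x:=\frac{m(q-q^K)}{(K-1)p}.
\end{equation}
If $p=1$, then $a=b\ge0$ and \eqref{eq:goal} holds. If $p<1$, then $b>0$, and we minimize $a/b$ over $(m,p)\in(0,1]\times(0,1)$. Substituting $m=(K-1)/K$ gives
\begin{equation}\label{eq:ext}
a=\frac1{1+(K-1)p},\qquad b=\frac{1-q^K}{Kp},\qquad \frac ab=r_K(p).
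\end{equation}
So the infimum is at most $c_K<1$.

\paragraph{Step 3: The boundary.}
As $m\to0$ or $p\to0$, both $a$ and $b$ tend to one. Next, $mq+(K-1)p\le K-1$ gives $a\ge1-m+pmx$. Hence
\[
b-a\le x(1-m)+xq\le b\,(x+q),
\]
and $\liminf a/b\ge1$ as $p\to1$, uniformly in $m$. The infimum is therefore attained at $m=1$ or at an interior critical point. At $m=1$, formula \eqref{eq:abm} gives $a/b=r_{K-1}(p)\ge c_{K-1}\ge c_K$.

\paragraph{Step 4: Critical points.}
At an interior critical point, the gradients of $a$ and $b$ with respect to $(\ell,p)$ are parallel. By \eqref{eq:ab}, this means $(1+\ell)G=pG'$. Then $1-b=pG'-G$, that is,
\[
b=q^K+Kpq^{K-1}.
\]
Also $G+qG'=(K-1)(1-q^K)$, and so
\[
1-a=\frac{(K-1)p\,\ell G}{G+q\,\ell G}=\frac{(K-1)(1-b)}{G+qG'}=\frac{1-b}{1-q^K}.
\]
It follows that $a=Kpq^{K-1}/(1-q^K)$ and $a/b=r_K(p)\ge c_K$. This proves \eqref{eq:goal}.

\subsection{Sharpness}\label{app:sharp}

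We prove a slightly stronger statement for later use. Fix $t\ge1$, let $p$ minimize $r_K$, and let $m=(K-1)/K$. Let $\xi_0$ equal $(m/p)^{1/t}$ with probability $p^{1/t}$ and zero otherwise. Its mean is $m^{1/t}<1$. For small $\eta>0$, let $\xi$ equal $\xi_0+\eta$ with probability $1-\eta$. With the remaining probability, let it equal the positive constant that makes $\E\xi=1$.

The product $L$ of $t$ independent copies of $\xi$ has mean one. As $\eta\to0$, it converges in law to the two-point variable behind \eqref{eq:ext}. By Lemma~\ref{lem:cont}, $A(L)/B(L)\to c_K$. \qed

\section{Proofs of the Results on Representations}\label{app:main}

\paragraph{Notation.}
Let $Q$ be any law on contexts that dominates all the $P_j$. Put $x_j(s)=P_j(s)/Q(s)$ and $\bar x_S=K^{-1}\sum_{j\in S}x_j$. Then $\alpha_k^S=x_k/\sum_{j\in S}x_j$, and every function $\Phi$ satisfies
\begin{equation}\label{eq:change}
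\E\,\Phi(S,s)=\E_{s\sim Q}\ \avg_S\ \bar x_S\,\Phi(S,s).
\end{equation}
Let $\mathcal H$ be the space of arrays $D=(D^S)_{|S|=K}$ with $D^S\in\R^S$, under the inner product $\avg_S\langle D^S,\tilde D^S\rangle$. For a linear subspace $\mathcal E\subset\mathcal H$ and $\vx\in(0,\infty)^n$, define
\begin{equation}\label{eq:err}
\err(\vx,\mathcal E)=\min_{D\in\mathcal E}\ \avg_S\ \bar x_S\,\|D^S-\valpha^S(\vx)\|^2 .
\end{equation}
For affine probes, the array $(\vbeta^S(s))_S$ is an affine function of $\vh_t(s)$. As $s$ varies, it stays in one subspace $\mathcal E$ of dimension at most $d+1$. Task-vector coefficients are affine functions of the $n$ numbers $\langle\vh_t,\vtheta_j\rangle$, so for them we may take $\dim\mathcal E\le n+1$, whatever the width. In either case,
\begin{equation}\label{eq:reduce}
\E\|\vbeta^S-\valpha^S\|^2\ge\E_Q\err(\vx,\mathcal E).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:attain} in Sec.~\ref{sec:attain}}\label{app:attain}

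\paragraph{Step 1: Task vectors.}
Take $Q=\bar P$, so that $\vx/n$ is the posterior over all tasks. The state \eqref{eq:rep} is a continuous function of this posterior. It is bounded, since its denominator is at least $1-1/K$. At $\vx=n\ve_j$ it equals $\ve_j/\gamma$, where $\gamma=1+(K-2)/n$. Identifiability gives $\vtheta_j=\ve_j/\gamma$ and convergence in mean square. The coefficients are therefore
\[
\vbeta^S=\vu+\gamma\,\bm g^S,\qquad g^S_k=h_{t,k}-\frac1K\sum_{j\in S}h_{t,j}.
\]

\paragraph{Step 2: A fixed context.}
Fix $s$, and let $L_s$ be a uniformly chosen coordinate of $\vx(s)$. It has mean one, and its value of $\rho$ is $n^{-1}\sum_jf_j$. If the $K$ indices were drawn with replacement, $\vu+\bm g^S$ would be the vector $\vbeta^*$ of Lemma~\ref{lem:proj}. Such indices are distinct with probability $\pi\ge1-K(K-1)/(2n)$. Conditioning on that event, the lemma gives
\[
\avg_S\bar x_S\|\valpha^S-\vu\|^2\le\frac{B(L_s)}\pi,\qquad
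\avg_S\bar x_S\|\bm g^S\|^2\le\frac{A(L_s)}\pi .
\]
The cross term is
\[
\bar x_S\langle\valpha^S-\vu,\bm g^S\rangle=\frac1{2K^2}\sum_{j,k\in S}(x_j-x_k)(h_{t,j}-h_{t,k}).
\]
Equal indices contribute zero to this sum. Its average without replacement is thus $\frac n{n-1}A(L_s)\ge A(L_s)$.

\paragraph{Step 3: Averaging.}
Expand the square and use \eqref{eq:change}:
\begin{equation}\label{eq:gain}
\E\|\valpha^S-\vu\|^2-\E\|\vbeta^S-\valpha^S\|^2\ \ge\ \frac{2\gamma\pi-\gamma^2}{\pi}\ \E_{s\sim\bar P}A(L_s).
\end{equation}
For $n\ge K^2$ we have $(\gamma-1)^2\le1/n$ and $\gamma\le1+1/K$. Hence
\[
2\gamma\pi-\gamma^2\ge1-(\gamma-1)^2-\frac{\gamma K(K-1)}n\ge1-\frac{K^2}n\ge0 .
\]
By Theorem~\ref{thm:ineq} and Step 2, $\E_{\bar P}A(L_s)/\pi\ge c_K\E_{\bar P}B(L_s)/\pi\ge c_K\,\E\|\valpha^S-\vu\|^2$. Substituting in \eqref{eq:gain} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling} in Sec.~\ref{sec:ceiling}}\label{app:ceiling}

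By Sec.~\ref{app:sharp}, choose a three-valued $\xi$ whose $t$-fold product $L$ has $A/B\le c_K+\varepsilon$. Take $Q=Q_0^{\otimes t}$. Under $Q$, the ratios $x_1,\dots,x_n$ are independent copies of $L$, with values in an interval $[L_{\min},L_{\max}]\subset(0,\infty)$. By \eqref{eq:change} and Lemma~\ref{lem:proj}, the denominator in \eqref{eq:R2} equals $B$. By \eqref{eq:reduce} and Lemma~\ref{lem:rank},
\[
R^2\le\frac AB+\frac{L_{\max}}{L_{\min}}\cdot\frac{K^4(\dim\mathcal E+n+1)}{2n^2}.
\]
Use $\dim\mathcal E\le n+1$ for (a) and $\dim\mathcal E\le d+1$ for (b). \qed

\begin{rmk}[Vocabulary size]
The product dice have $3^n$ faces, but this proof uses only the joint laws of $2K$ coordinates at a time. For $n\ge2K$, prescribing those laws imposes at most $(3n)^{2K}$ linear constraints on $Q_0$. An extreme point of the feasible set has at most that many atoms. Theorem~\ref{thm:ceiling} therefore also holds for dice with at most $(3n)^{2K}$ faces.
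\end{rmk}

\subsection{Proof of Theorem~\ref{thm:dirichlet} in Sec.~\ref{sec:beyond}}

\paragraph{Step 1: The limit in $V$.}
Generate each die by normalizing $V$ independent standard exponentials, and let $Q$ be uniform on contexts. Fix $n$. By the law of large numbers, almost surely the law of $\vx$ under $Q$ converges weakly to the law $\nu$ of $n$ independent copies of $L$. Every coordinate has mean one, both before and in the limit, so the coordinates are uniformly integrable. The denominator in \eqref{eq:R2} therefore converges to $B(L)>0$.

The function $\err(\vx,\mathcal E)$ is nonnegative and jointly continuous when $\vx\in(0,\infty)^n$ and $\mathcal E$ ranges over the compact set of subspaces of a given dimension. Pass to a convergent subsequence of nearly optimal subspaces and apply Fatou's lemma. The smallest possible numerator in \eqref{eq:R2} then has limit inferior at least
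\[
\Delta_n:=\inf_{\dim\mathcal E\le n+1}\E_\nu\err(\vx,\mathcal E).
\]

\paragraph{Step 2: The limit in $n$.}
Fix $0<\delta<1$. Let $\pi_\delta=\P(\delta\le L\le1/\delta)$, and let $m_\delta$ be the mean of $L$ conditioned on this event. Let $L^\delta$ be the conditioned variable divided by $m_\delta$.

Condition on the set $T=\{j:\delta\le x_j\le1/\delta\}$, and drop from \eqref{eq:err} all terms with $S\not\subset T$. The variables $x_j/m_\delta$, $j\in T$, are independent copies of $L^\delta$. The restriction of $\mathcal E$ to subsets of $T$ has dimension at most $n+1$, and $|T|/n\to\pi_\delta$ in probability. Lemma~\ref{lem:rank}, applied within $T$, gives
\[
\liminf_{n\to\infty}\Delta_n\ge\pi_\delta^K\,m_\delta\,\bigl(B(L^\delta)-A(L^\delta)\bigr).
\]
By Lemma~\ref{lem:cont}, the right side tends to $B(L)-A(L)$ as $\delta\to0$. The limiting optimum is thus at most $A(L)/B(L)$.

\paragraph{Step 3: Attainment.}
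Write $\bar x=n^{-1}\sum_jx_j$. In \eqref{eq:gain} we have $\E_{\bar P}A(L_s)=\E_Q[\bar x\,A(L_s)]$, where $L_s$ is a uniform coordinate of $\vx/\bar x$. The integrand is nonnegative and continuous in $\vx$. For independent copies of $L$, it tends almost surely to $A(L)$ as $n\to\infty$. The prefactor in \eqref{eq:gain} tends to one. Fatou's lemma, first in $V$ and then in $n$, shows that \eqref{eq:rep} attains $A(L)/B(L)$.

\paragraph{Step 4: Strictness.}
If $A(L)=B(L)$, then $\valpha=\vbeta^*$ almost surely in Lemma~\ref{lem:proj}. Since $L$ has full support, the two functions would agree on $(0,\infty)^K$. But $\valpha$ is nonconstant and invariant under scaling, whereas $\vbeta^*\to\vu$ at the origin. \qed

\subsection{Proofs of Propositions~\ref{prop:clip} and~\ref{prop:bayes} in Sec.~\ref{sec:beyond}}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Choose $\xi$ from Sec.~\ref{app:sharp} with $A(\xi)<B(\xi)$. Choose $n_0$ so that the bound in Lemma~\ref{lem:rank} is positive for $n_0$ tasks and $\dim\mathcal E\le n_0+1$. Consider the finite matrix with rows indexed by $\vx\in(\operatorname{supp}\xi)^{n_0}$, columns indexed by pairs $(S,k)$, and entries $\alpha_k^S(\vx)$. By the lemma, its rank exceeds $n_0+1$.

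The matrices of rank at most $n_0+1$ form a closed set. So there is $\delta>0$ such that each of them differs from this matrix by at least $\delta$, in Euclidean norm, on some block $(\vx,S)$. Decrease $\delta$ until it is smaller than every $\alpha^S_k(\vx)$. If the projection of a sum-to-one vector lies within $\delta$ of $\valpha^S(\vx)$, then that projection is interior to the simplex and equals the vector itself. An error of at least $\delta$ therefore survives projection.

For $n\ge n_0$, draw $S$ by first drawing a uniform set $T$ of size $n_0$ and then a uniform $S\subset T$. Take $Q=Q_0$, and condition on $T$ and on the coordinates of the token outside $T$. The unprojected coefficients for subsets of $T$ form a matrix of rank at most $n_0+1$. By \eqref{eq:change}, the mean squared error after projection is at least
\[
(\min\xi)\,\Bigl(\min_{y\in\operatorname{supp}\xi}\P(\xi=y)\Bigr)^{n_0}\binom{n_0}{K}^{-1}\delta^2 .
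\]
Dividing by $B(\xi)$ gives $\eta_K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Take $Q=Q_0^{\otimes t}$, and let $L$ be the $t$-fold product of $\xi$. Let $\bm b^S(j)$ be the coefficient vector obtained from the state $\vtheta_j$. The fit is affine, so $\vbeta^S=\sum_j\alpha_j^{[n]}\bm b^S(j)$. Affine independence gives $\bm b^S(k)=\ve_k$ for $k\in S$. Expanding \eqref{eq:R2} and dropping a nonpositive term,
\[
B(L)\,R^2\le2\,\E\langle\vbeta^S,\valpha^S-\vu\rangle .
\]
Fix $S$. For $j\notin S$, the weight $\alpha_j^{[n]}=x_j/\sum_ix_i$ is invariant under permutations of the coordinates in $S$. The vector $\bar x_S(\valpha^S-\vu)$ averages to zero over these permutations. By \eqref{eq:change}, such $j$ contribute nothing. The remaining terms sum to
\[
\sum_{k\in S}\alpha_k^{[n]}\Bigl(\alpha_k^S-\frac1K\Bigr)\le\max_k\alpha_k^{[n]}\le\frac{L_{\max}}{nL_{\min}} .\qedhere
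\]
\end{proof}

\section{Technical Lemmas and Proofs}\label{app:lemmas}

\begin{lemma}[Projection onto per-task scores]\label{lem:proj}
Let $L_1,\dots,L_K$ be independent copies of a nonnegative $L$ with mean one. Put $g=f/(1-\rho)$ and
\[
\bar L=\frac1K\sum_kL_k,\qquad \alpha_k=\frac{L_k}{K\bar L},\qquad
\beta_k^*=\frac1K+g(L_k)-\frac1K\sum_jg(L_j),
\]
with $\valpha=\vu$ when $\bar L=0$. Then $\vW=\bar L(\valpha-\vbeta^*)$ satisfies $\E[\vW\mid L_j]=0$ for every $j$. Moreover,
\begin{gather*}
\E\,\bar L\|\valpha-\vu\|^2=B,\qquad \E\,\bar L\|\valpha-\vbeta^*\|^2=B-A,\\
\E\,\bar L\langle\valpha-\vu,\vbeta^*-\vu\rangle=\E\,\bar L\|\vbeta^*-\vu\|^2=A .
\end{gather*}
\end{lemma}

\begin{proof}
The identity $(x+K-1)f(x)=x$ gives $\E[Lf(L)]=1-(K-1)\rho$. Hence
\[
\E\bigl[K\bar L\,(g(L_1)-g(L_2))\mid L_1=x\bigr]
=\frac{x-(x+K-2)\rho-1+(K-1)\rho}{1-\rho}=x-1 .
\]
We have $KW_1=(L_1-\bar L)-\bar L\sum_{k\ne1}(g(L_1)-g(L_k))$. Given $L_1=x$, both terms have mean $(1-1/K)(x-1)$, so $\E[W_1\mid L_1]=0$. The conditional means of $W_2,\dots,W_K$ are equal by symmetry, and $\sum_kW_k=0$. They too vanish.

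Each coordinate of $\vbeta^*-\vu$ is a sum of bounded functions of single variables. Therefore $\E\langle\vW,\vbeta^*-\vu\rangle=0$, and the two expectations in the last line of the lemma coincide. The first of them equals
\[
\E\Bigl[L_1\Bigl(g(L_1)-\frac1K\sum_jg(L_j)\Bigr)\Bigr]=\frac{K-1}K\bigl(\E[Lg(L)]-\E g(L)\bigr)=A .
\]
Finally,
\[
\bar L\|\valpha-\vu\|^2=\frac{K-1}K\,\bar L-\frac1K\sum_{j\ne k}\frac{L_jL_k}{\sum_iL_i},
\]
which has mean $B$. The formula for $B-A$ follows by expanding the square.
\end{proof}

\begin{lemma}[A small subspace cannot fit the residual]\label{lem:rank}
Let $x_1,\dots,x_n$, with $n\ge K$, be independent copies of a mean-one variable $L$ with values in $[L_{\min},L_{\max}]\subset(0,\infty)$. For every subspace $\mathcal E\subset\mathcal H$,
\[
\E\err(\vx,\mathcal E)\ge(B-A)\left(1-\frac{L_{\max}}{L_{\min}}\cdot\frac{K^4(\dim\mathcal E+n+1)}{2n^2}\right).
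\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:proj} on each $S$ to obtain random arrays $\vbeta^*$ and $\vW$ in $\mathcal H$. The array $\vbeta^*$ is affine in $g(x_1),\dots,g(x_n)$. Hence there is a fixed subspace $\mathcal F$, of dimension at most $\dim\mathcal E+n+1$, that contains $Z=D-\vbeta^*(\vx)$ for all $D\in\mathcal E$ and all $\vx$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Then
\begin{align*}
\avg_S\bar x_S\|D^S-\valpha^S\|^2-\avg_S\bar x_S\|\vbeta^{*S}-\valpha^S\|^2
&=\avg_S\bar x_S\|Z^S\|^2-2\langle\vW,Z\rangle\\
&\ge L_{\min}\|Z\|^2-2\|\Pi\vW\|\,\|Z\|
\ \ge\ -\frac{\|\Pi\vW\|^2}{L_{\min}} .
\end{align*}
It follows that $\E\err(\vx,\mathcal E)\ge B-A-\E\|\Pi\vW\|^2/L_{\min}$.

For a fixed unit vector $\phi\in\mathcal H$,
\[
\E\langle\vW,\phi\rangle^2=\avg_{S,S'}\E\bigl[\langle\vW^S,\phi^S\rangle\langle\vW^{S'},\phi^{S'}\rangle\bigr].
\]
If $|S\cap S'|\le1$, condition on the shared variable, if there is one. The two factors are then independent with mean zero, by Lemma~\ref{lem:proj}. For the other pairs, use $\E\|\vW^S\|^2\le L_{\max}(B-A)$ to bound the term by
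\[
\tfrac12L_{\max}(B-A)\bigl(\|\phi^S\|^2+\|\phi^{S'}\|^2\bigr).
\]
For each $S$, the fraction of sets $S'$ with $|S\cap S'|\ge2$ is at most $\binom K2\frac{K(K-1)}{n(n-1)}\le\frac{K^4}{2n^2}$. Therefore $\E\langle\vW,\phi\rangle^2\le L_{\max}(B-A)K^4/(2n^2)$. Summing over an orthonormal basis of $\mathcal F$ bounds $\E\|\Pi\vW\|^2$ and proves the lemma.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
The functionals $\rho$ and $J$ in \eqref{eq:rhoJ} are continuous under convergence in law of nonnegative random variables with mean at most one.
\end{lemma}

\begin{proof}
The function $f$ is bounded and continuous. The function $L_1L_2/\sum_kL_k$ is continuous on $[0,\infty)^K$, and its square is at most $L_1L_2$. Its second moment is thus at most one, which gives uniform integrability.
\end{proof}

\end{document}
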